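# CENTERPOINT THEOREMS FOR THE BAND WEIGHTED DEPTH: FINITE MIXTURES AND BIVARIATE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

We study how small the maximum of the weighted halfspace depth with a cylinder weight of radius $h$ can be. For mixtures of a fixed number $K\ge2$ of log-concave distributions in $\mathbb R^p$ with bounded means and covariances, the worst case has exact order $h^{1-1/\min(K-1,p)}$. For arbitrary distributions on the unit disc it is $h^{1/2+o(1)}$. For arbitrary distributions on the unit ball of $\mathbb R^p$ it lies between constant multiples of $h$ and $h^{1-1/p}$. Improving this lower bound by a power of $h$ for infinitely many $p$ would prove the Kakeya conjecture for Minkowski dimension.

## 1. INTRODUCTION

A depth function orders multivariate data from the centre outwards, and one expects some point to be deep. For the halfspace depth this is guaranteed by the centerpoint theorem, which also underlies the robustness of the halfspace median [3]. The central regions of this depth are always convex, however, which makes it poorly suited to mixtures.

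For this reason Hlubinka, Kotík and Vencálek [8] introduced the *weighted halfspace depth*. Their principal example, the *band depth*, compares the probabilities of the two halves of a cylinder of radius $h$. They observed in simulations that its deepest point is usually shallower than that of the halfspace depth, and they asked how $h$ should be chosen to balance local and global features. Weighted depths were developed further in [11], where uniform consistency is proved. To my knowledge, no centerpoint theorem for the band depth is known.

This paper determines how much depth can be lost by localisation, with $h$ measured relative to the scale of the distribution. Every mixture of $K\ge2$ log-concave distributions in $\mathbb R^p$ has a point of band depth at least
$$c(p,K)\,h^{1-1/\min(K-1,p)},$$
and suitable normal mixtures, depending on $h$, attain this order. Thus two components never cost more than a constant factor, three can cost $\sqrt h$, and the exponent stops growing at $p+1$ components. In the plane the exponent $1/2$ remains valid, up to an arbitrarily small loss, for *all* distributions on the unit disc, including empirical ones.

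Section 2 recalls earlier centerpoint theorems and Section 3 contains the definitions. Mixtures are treated in Section 4 and general bivariate distributions in Section 5. Section 6 gives the extremal examples and relates general distributions in higher dimensions to the Kakeya problem.

## 2. HALFSPACE DEPTH AND CENTERPOINTS

**Theorem 2.1.** (Rado [16]) For every probability measure on $\mathbb R^p$ there is a point $x$ in its closed convex support such that each closed halfspace containing $x$ has probability at least $1/(p+1)$.

Such a point is called a *centerpoint*. Versions are known for wedges [4] and for a depth based on translates of a convex body [13]. They bound the probability of a test set, whereas the band depth is a ratio of two small probabilities. Its central regions need not be convex or connected, so the usual proof through Helly's theorem is not available.

The closest classical result about ratios is the Minkowski–Radon theorem: the centroid of a convex body divides each chord through it in a ratio of at least $1/p$; see [6]. The theorems below may be read as its nonconvex counterparts at resolution $h$.

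The closest work in method, for Section 5, is that of Cohen, Pohoata and Zakharov [2] on Heilbronn's triangle problem. They showed that the unit square contains at most $\delta^{-3/2-o(1)}$ points, each with a line through it, if every point is $\delta$-far from all the other lines. This exponent is optimal [15]. We need a one-sided form of their theorem, together with a weighted incidence bound of the kind proved by Fu and Ren [5]. Both are proved in full below.

## 3. BAND DEPTH

Throughout, $p\ge2$ and $0<h\le1/4$. The Euclidean norm is $|\cdot|$. We write $X\lesssim Y$ for $X\le CY$, where $C$ depends only on fixed parameters such as $p$ and the numbers $K,A$ below. We write $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$. For a point $x$ and a unit vector $v$ put
$$\mathbb B(x,v)=\{y:\operatorname{dist}(y,x+\mathbb Rv)<h\},\qquad \mathbb B_+(x,v)=\{y\in\mathbb B(x,v):v^T(y-x)\ge0\}.$$

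**Definition 3.1.** The *band depth* and the *maximal band depth* of a probability measure $\mathrm P$ are
$$\mathrm D_h(x)=\inf_{|v|=1}\frac{\mathrm P(\mathbb B_+(x,v))}{\mathrm P(\mathbb B_+(x,-v))},\qquad \mathrm D_h^*(\mathrm P)=\sup_{x\in\mathbb R^p}\mathrm D_h(x),$$
where $0/0=1$.

**Remark 3.2.** This is the depth of [8, Example 3.8], except that each half-band includes its base. The convention matches the use of closed halfspaces and is immaterial for absolutely continuous $\mathrm P$. Always $\mathrm D_h^*\le1$. Scaling the data and $h$ by the same factor preserves $\mathrm D_h^*$, so we normalise the scale of the data to one.

All lower bounds start from the following fact. If $\gamma>\mathrm D_h^*(\mathrm P)$, then for every $x$ there is a direction $v$ with
$$\mathrm P(\mathbb B_+(x,v))\le\gamma\,\mathrm P(\mathbb B(x,v)).\tag{1}$$

**Theorem 3.3.** If $\mathrm P$ is supported in the unit ball, then $\mathrm D_h^*(\mathrm P)\gtrsim h$.

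*Proof.* Partition space into cubes of diameter $h/2$. Let $Q$ be a cube of largest probability and $x$ a centerpoint of $\mathrm P(\cdot\mid Q)$. Every half-band at $x$ has probability at least $\mathrm P(Q)/(p+1)$. Every band meets $O(1/h)$ cubes of positive probability. Now apply (1). $\square$

The components of our mixtures may be arbitrarily eccentric and may have heavy tails.

**Definition 3.4.** Let $A\ge1$. A distribution is *$A$-regular* if it is the law of $m+TZ$, where $|m|\le1$, the matrix $T$ is invertible with operator norm at most $1$, and $Z$ has a density $f$ satisfying
$$A^{-1}\mathbf 1\{|z|\le1\}\le f(z)\le A(1+|z|)^{-p-1}.$$

**Example 3.5.** The vector $Z$ may be standard normal, uniform on the unit ball, or multivariate Cauchy. Moreover, a log-concave density with mean zero and identity covariance is at least $c$ on $\{|z|\le c\}$ and at most $Ce^{-c|z|}$ everywhere, with $c,C>0$ depending only on $p$; see [10, 12]. Hence every log-concave density with mean in the unit ball and covariance at most $I$ is $A(p)$-regular.

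## 4. CENTERPOINTS OF MIXTURES

To an $A$-regular distribution $F$ we attach
$$S=TT^T+h^2I,\qquad \|y\|=|S^{-1/2}y|,\qquad V=(\det S)^{1/2},\qquad N(y)=1+\|y-m\|.$$
Note that $|y|/\sqrt2\le\|y\|\le|y|/h$ and $\|Tz\|\le|z|$.

**Lemma 4.1.** Let $|v|=1$ and $\theta=h^{p-1}/(V\|v\|)$. Then $\theta\gtrsim h^{p-1}$, and

(a) $F(\mathbb B(x,v))\lesssim\theta/R$ for every $x$, where $R=\min_tN(x+tv)$;

(b) $F(\mathbb B_+(x,v))\gtrsim\theta$ whenever $x=m+Tz$ with $|z|\le1/2$.

*Proof.* Let $E$ be the image of the unit ball under $T$, and let $b_1,\dots,b_{p-1}\le1$ be the semiaxes of its projection onto $v^\perp$. The quadratic form $S$ restricted to $v^\perp$ has eigenvalues $b_k^2+h^2$. By the cofactor formula its determinant is $V^2\|v\|^2$. Therefore
$$\theta\asymp\prod_k\min(1,h/b_k)\ge h^{p-1}.$$

For $\lambda\ge1$ let $U_\lambda$ be uniform on $m+\lambda E$. Its projection is supported on an ellipsoid with semiaxes $\lambda b_k$ and has density $\lesssim\prod_k(\lambda b_k)^{-1}$. Thus $U_\lambda(\mathbb B(x,v))\lesssim\theta$. This probability vanishes unless $R\le\lambda+2$. Since $F\lesssim\sum_{\lambda=1,2,4,\dots}\lambda^{-1}U_\lambda$, part (a) follows.

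In (b) we have $F\gtrsim U$, where $U$ is uniform on $x+E/2$. The projection of $U$ has density $\gtrsim\prod_kb_k^{-1}$ on the concentric ellipsoid with semiaxes $b_k/4$. Hence $U(\mathbb B(x,v))\gtrsim\theta$, and by symmetry half of this mass lies in $\mathbb B_+(x,v)$. $\square$

**Theorem 4.2.** Let $K\ge2$ and $d=\min(K-1,p)$. Every mixture $\mathrm P$ of at most $K$ distributions that are $A$-regular satisfies
$$\mathrm D_h^*(\mathrm P)\ge c(p,K,A)\,h^{1-1/d}.$$

The constant does not depend on the mixing weights. Example 6.1 shows that the order is exact.

*Proof.* Write $\mathrm P=\sum_i\pi_iF_i$ with $\pi_i>0$, and use the index $i$ for the objects attached to $F_i$. We compare components by means of
$$\alpha_{ij}=\sup_y N_j(y)/N_i(y).$$
Clearly $\alpha_{ii}=1$, $\alpha_{ij}\ge1$ and $\alpha_{ik}\le\alpha_{ij}\alpha_{jk}$. Letting $y$ tend to infinity along a ray gives $\|\cdot\|_j\le\alpha_{ij}\|\cdot\|_i$.

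*Step 1: one candidate in each component.* We claim that there are points $x_i=m_i+T_iz_i$ with $|z_i|\le1/2$ such that
$$N_j(x_i)\gtrsim\alpha_{ij}\quad\text{for all }j.\tag{2}$$
Let $M_{ij}=\max_{|z|\le1/2}\|m_i+T_iz-m_j\|_j$. Since $S_j\ge h^2I$,
$$\alpha_{ij}\le N_j(m_i)+\|S_j^{-1/2}S_i^{1/2}\|_{\rm op}\le N_j(m_i)+\|S_j^{-1/2}T_i\|_{\rm op}+1\lesssim1+M_{ij}.$$
There is an affine function $\ell$ with $|\ell(z)|\le\|m_i+T_iz-m_j\|_j$ whose maximum on the ball $|z|\le1/2$ is $M_{ij}$. For $\eta\le1/2$, the part of this ball where $|\ell|<\eta M_{ij}$ lies in a slab of width $4\eta$. If $\eta=\eta(p,K)$ is small, then $K$ such slabs cannot cover the ball. This proves (2).

*Step 2: a cycle of components.* Let $\gamma>\mathrm D^*_h(\mathrm P)$, and choose $v_i$ satisfying (1) at $x_i$. Some component $j=j(i)$ contributes at least $1/K$ of the probability of $\mathbb B(x_i,v_i)$. Put $R_i=\min_tN_j(x_i+tv_i)$. Lemma 4.1 gives
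$$\frac{\pi_i}{V_i\|v_i\|_i}\lesssim\gamma\,\frac{\pi_j}{V_jR_i\|v_i\|_j}.$$
The map $i\mapsto j(i)$ has a cycle, of length $n\le K$. From now on all products run over this cycle, with $j=j(i)$. On multiplying the inequalities, the factors $\pi_i/V_i$ cancel and we get
$$\gamma^n\gtrsim\frac{\alpha}{W},\qquad\text{where}\quad\alpha=\prod_i\alpha_{ij},\quad W=\prod_iW_i,\quad W_i=\frac{\alpha_{ij}\|v_i\|_i}{R_i\|v_i\|_j}.\tag{3}$$

*Step 3: three bounds for $W$.* Let $y=x_i+tv_i$ attain the minimum $R_i$. By (2) we have $\alpha_{ij}\lesssim R_i+|t|\|v_i\|_j$, so
$$W_i\lesssim\frac{\|v_i\|_i}{\|v_i\|_j}+\frac{|t|\,\|v_i\|_i}{R_i}.\tag{4}$$

First, $\|v_i\|_i\le1/h$, $\|v_i\|_j\gtrsim1$ and $|t|\le|y-m_j|+|m_j-x_i|\lesssim R_i$. Hence $W\lesssim h^{-n}$.

Second, $\|v_i\|_i\le\alpha_{ji}\|v_i\|_j$ and
$$|t|\|v_i\|_i=\|y-x_i\|_i\le N_i(y)\le\alpha_{ji}R_i.$$
So (4) gives $W_i\lesssim\alpha_{ji}$. Going from $j$ to $i$ along the rest of the cycle shows that $\alpha_{ji}\le\alpha/\alpha_{ij}$. Hence $W\lesssim\alpha^{n-1}$.

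Third, the matrix $S_j^{-1/2}S_i^{1/2}$ has determinant $V_i/V_j$. All its singular values are at most $\alpha_{ij}$, and the smallest is at most $\|v_i\|_j/\|v_i\|_i\le\alpha_{ij}/W_i$. Thus $W_i\le\alpha_{ij}^pV_j/V_i$, and $W\le\alpha^p$.

Since $\alpha\ge1$, the last two bounds give $W\lesssim\alpha^d$. By (3) and the first bound,
$$\gamma^n\gtrsim W^{-(1-1/d)}\gtrsim h^{n(1-1/d)}.\qquad\square$$

## 5. CENTERPOINTS OF GENERAL BIVARIATE DISTRIBUTIONS

In the plane no assumption on the shape of the distribution is needed.

A *flag* $g=(a,b,c)$ consists of the point $(a,b)$ and the line through it with slope $c$. This line has *parameters* $(c,b-ca)$. Put
$$z(g,g')=b'-b-c(a'-a).$$
This is the signed vertical distance of the point of $g'$ from the line of $g$. It does not involve $c'$, so the second argument may also be a point. Fix a smooth even function $\varphi$ with $\mathbf 1_{[-5,5]}\le\varphi\le\mathbf 1_{[-6,6]}$, and write $\varphi_r(t)=r^{-1}\varphi(t/r)$. An *$r$-square* is an axis-parallel square of side $r$.

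**Theorem 5.1.** For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that
$$\mathrm D_h^*(\mathrm P)\ge c_\varepsilon h^{1/2+\varepsilon}$$
for every probability measure $\mathrm P$ on $\mathbb R^2$ that has mass at most $h$ outside the unit disc.

*Proof.* Write $X\lessapprox Y$ if $X\le C_\varepsilon h^{-\varepsilon}Y$ for every $\varepsilon>0$. Let $\gamma>\mathrm D_h^*(\mathrm P)$ and $\delta=h/10$. Partition the plane into $\delta$-squares. Of these, $n_0\lesssim h^{-2}$ meet the unit disc. Let $\mathcal Q$ consist of those among them with $\pi_Q:=\mathrm P(Q)\ge h/n_0$. The rest of the plane has probability at most $2h\le1/2$.

For $Q\in\mathcal Q$ let $x_Q$ be a centerpoint of $\mathrm P(\cdot\mid Q)$, and choose $v_Q$ satisfying (1) at $x_Q$. Define
$$f_Q=\mathrm P(\mathbb B_+(x_Q,v_Q)),\qquad\omega_Q=\pi_Q/f_Q.$$
By Theorem 2.1, $h^3\lesssim\pi_Q/3\le f_Q\le1$. The idea is that the new weights $\omega_Q$ are spread out, however concentrated $\mathrm P$ may be.

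Split $\mathcal Q$ into four classes according to the coordinate half-axis closest to $v_Q$. By rotation it suffices to discuss the class $\mathcal Q_1$ of the positive horizontal half-axis. For $Q\in\mathcal Q_1$, the pair $(x_Q,v_Q)$ defines a flag $g_Q$ with slope in $[-1,1]$.

*Step 1: nonconcentration.* Let $\delta\le r\le4$, and let $\mathcal R\subset\mathcal Q_1$. Suppose that either the points or the line parameters of its flags lie in one $r$-square. We claim that
$$\sum_{Q\in\mathcal R}\omega_Q\lessapprox(r/h)^{3/2}.\tag{5}$$
After splitting $\mathcal R$ into $O(\log(1/h))$ parts, we may assume that its points $x_Q$ are $5\delta$-separated and that $f\le f_Q<2f$ for some $f$.

Call distinct $Q,Q'\in\mathcal R$ *neighbours* if $Q'\subset\mathbb B_+(x_Q,v_Q)$ or $Q\subset\mathbb B_+(x_{Q'},v_{Q'})$. Let $n_Q$ be the total probability of $Q$ and its neighbours, and let $\Pi=\sum_{\mathcal R}\pi_Q$. Then
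$$\sum_{\mathcal R}\pi_Qn_Q\le\sum_{\mathcal R}\pi_Q(\pi_Q+2f_Q)\le10f\Pi.$$
We use the Caro–Wei argument [1]. Give the squares independent exponential clocks with rates $\pi_Q$, and keep those that ring before all their neighbours. The expected number kept is
$$\sum_{\mathcal R}\frac{\pi_Q}{n_Q}\ge\frac{\Pi^2}{\sum_{\mathcal R}\pi_Qn_Q}\ge\frac{\Pi}{10f}\ge\frac1{10}\sum_{\mathcal R}\omega_Q.$$
It is therefore enough to bound the size of a family with no two neighbours.

List its flags $g_1,g_2,\dots$ in nondecreasing order of $a$. Suppose that $i<j$ and $|z(g_i,g_j)|\le\delta$. Then $Q_j$ lies within $3\delta$ of a point $x_{Q_i}+tv_{Q_i}$ with $t\ge4\delta$. So $Q_j\subset\mathbb B_+(x_{Q_i},v_{Q_i})$, a contradiction. Hence $|z(g_i,g_j)|>\delta$ whenever $i<j$.

Let $(a_0,b_0)$, respectively $(c_0,e_0)$, be a corner of the given $r$-square. Send $(a,b,c)$ to
$$\Big(\frac{a-a_0}r,\frac{b-b_0}r,c\Big),\quad\text{respectively}\quad\Big(a,\frac{b-c_0a-e_0}r,\frac{c-c_0}r\Big).$$
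Either map divides $z$ by $r$ and takes our flags into $[-3,3]^3$. Lemma 5.3 below now gives (5).

*Step 2: comparison of bands and half-bands.* Put
$$U=\sum_{\mathcal Q}\pi_Qf_Q=\sum_{\mathcal Q}f_Q^2\omega_Q.$$
Adding the four classes shows that the point version of (5) holds on all of $\mathcal Q$. In particular, by the Cauchy–Schwarz inequality,
$$\frac14\le\Big(\sum_{\mathcal Q}\pi_Q\Big)^2\le U\sum_{\mathcal Q}\omega_Q\lessapprox h^{-3/2}U.\tag{6}$$
If $Q\in\mathcal Q_1$ and $Q'$ meets $\mathbb B(x_Q,v_Q)$, then $|z(g_Q,x_{Q'})|\le5h$. Therefore
$$\sum_{Q\in\mathcal Q_1}\pi_Q\mathrm P(\mathbb B(x_Q,v_Q))\le2h+h\sum_{Q\in\mathcal Q_1}\sum_{Q'\in\mathcal Q}\varphi_h(z(g_Q,x_{Q'}))\,f_Q\omega_Q\,f_{Q'}\omega_{Q'}.$$
Write $\varphi_h=\varphi_{r_0}+\sum_r(\varphi_r-\varphi_{2r})$, where $r=h,2h,\dots,r_0/2$ and $1\le r_0<2$. The term $\varphi_{r_0}$ contributes at most $1$ to the double sum. By (5) and Lemma 5.2 below, each of the $O(\log(1/h))$ other terms contributes
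$$\lessapprox r^{-3/2}(r/h)^{3/2}U=h^{-3/2}U.$$
Adding the four classes and using (1) and (6), we obtain
$$U\le\gamma\sum_{\mathcal Q}\pi_Q\mathrm P(\mathbb B(x_Q,v_Q))\lessapprox\gamma h^{-1/2}U.$$
Since $U>0$, the theorem follows. $\square$

It remains to prove two lemmas. The first is a weighted form of the high–low inequality, which goes back to Roth [17]; see also [2, 5, 7].

**Lemma 5.2.** Let $0<r\le1$. Consider finitely many points $(a_j,b_j)$ with $|a_j|\le2$ and weights $\mu_j>0$, and finitely many line parameters $(c_i,e_i)$ with $|c_i|\le1$ and weights $\nu_i>0$. Suppose that each $r$-square carries $\mu$-weight at most $M$ and $\nu$-weight at most $M'$. Then for all real $\alpha_i,\beta_j$,
$$\Big|\sum_{i,j}(\varphi_r-\varphi_{2r})(b_j-c_ia_j-e_i)\,\alpha_i\nu_i\beta_j\mu_j\Big|\lesssim r^{-3/2}(MM')^{1/2}\|\alpha\|_{L^2(\nu)}\|\beta\|_{L^2(\mu)}.$$

*Proof.* The function $\psi=\varphi_1-\varphi_2$ is even and has integral zero, so it is the second derivative of a smooth compactly supported function. Its autocorrelation therefore equals $\Theta^{(4)}$ for a smooth compactly supported $\Theta$. Put
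$$G(c,e)=\sum_j\beta_j\mu_j\,r^{-1}\psi\big((b_j-ca_j-e)/r\big).$$
Take a smooth compactly supported $\chi\ge0$ equal to $1$ on $[-2,2]$. Then $\iint G^2\chi(c)\,dc\,de=\sum_{j,j'}\beta_j\mu_j\beta_{j'}\mu_{j'}k_{jj'}$, where
$$k_{jj'}=\frac1r\int\chi(c)\,\Theta^{(4)}\Big(\frac{\Delta b-c\Delta a}r\Big)dc,\qquad\Delta a=a_j-a_{j'},\quad\Delta b=b_j-b_{j'}.$$
This kernel is $O(1/r)$, and it vanishes unless $|\Delta b|\lesssim|\Delta a|+r$. Four integrations by parts also give $|k_{jj'}|\lesssim r^{-1}(r/|\Delta a|)^4$. Thus
$$|k_{jj'}|\lesssim r^{-1}\big(1+|(\Delta a,\Delta b)|/r\big)^{-4},\qquad\sum_{j'}|k_{jj'}|\mu_{j'}\lesssim M/r.$$
Schur's test yields $\iint G^2\chi\lesssim r^{-1}M\|\beta\|^2_{L^2(\mu)}$. The same bound holds for $r\partial_cG$, $r\partial_eG$ and $r^2\partial_c\partial_eG$. Indeed, these have the same form, with a derivative of $\psi$ in place of $\psi$ and with $\beta_j$ multiplied by bounded factors.

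On an $r$-square $B$, the fundamental theorem of calculus in each variable gives
$$\sup_BG^2\lesssim r^{-2}\int_B\big(G^2+|r\partial_cG|^2+|r\partial_eG|^2+|r^2\partial_c\partial_eG|^2\big).$$
Summing over a grid of squares, we get $\sum_i\nu_iG(c_i,e_i)^2\lesssim r^{-3}MM'\|\beta\|^2_{L^2(\mu)}$. The Cauchy–Schwarz inequality finishes the proof. $\square$

With its hypothesis imposed for all $i\ne j$, the next lemma is [2, Theorem 1.1]. The scheme of the proof is taken from that paper: cells of all aspect ratios, an initial estimate, the high–low inequality and a limiting Lipschitz function. Here the estimates must also respect the order of the flags.

**Lemma 5.3.** Let $0<\delta\le1$. If $g_1,\dots,g_n\in[-3,3]^3$ satisfy $|z(g_i,g_j)|>\delta$ for all $i<j$, then $n\le C_\varepsilon\delta^{-3/2-\varepsilon}$ for every $\varepsilon>0$.

*Proof.* The flags are separated in $\mathbb R^3$ by a constant multiple of $\delta$, so $n\lesssim\delta^{-3}$. If the lemma fails, then for some $\varepsilon>0$ there are configurations with $\delta=2^{-N}$, $N\to\infty$ and $n\ge\delta^{-3/2-\varepsilon}$.

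*Step 1: cells.* For integers $k,l\ge0$ put $u=2^{-k}$ and $w=2^{-l}$. A *column* of type $(k,l)$ is specified by the values $a_0=u\lfloor a/u\rfloor$ and $c_0=w\lfloor c/w\rfloor$. It is divided into *cells* by the value of $\lfloor(b-c_0a)/(uw)\rfloor$. Two flags in one cell satisfy
$$|a'-a|<u,\qquad|c'-c|<w,\qquad|z(g,g')|<2uw.\tag{7}$$
Conversely, for fixed $g$ and $L,L'\ge1$,
$$\{g':|a'-a|\le Lu,\ |c'-c|\le Lw,\ |z(g,g')|\le L'uw\}\ \text{ meets }O(L^2(L^2+L'))\text{ cells}.\tag{8}$$
Indeed, there are $O(L^2)$ possible columns, and in each of them
$$b'-c_0a'=b-c_0a+z(g,g')+(c-c_0)(a'-a).$$

Let $M(k,l)$ be the largest number of our flags in a cell of type $(k,l)$, and let $H(k,l)$ be the number of occupied cells. By (7), $M(k,l)=1$ for $k+l>N$. By (7) and (8), changing the type to $(k',l')$ changes $M$ and $H$ by a factor of at most
$$C\,2^{4(|k-k'|+|l-l'|)}.\tag{9}$$

Take a grid of types in $[0,2N]^2$ with mesh $\lceil N^{2/3}\rceil$. Classify the flags by the numbers of flags in their cells of these types, rounded down to powers of two. There are $(CN)^{O(N^{2/3})}=2^{o(N)}$ classes. Keep the largest class, with its inherited order, and let $n,M,H$ now refer to it. Then $n\ge2^{(3/2+\varepsilon-o(1))N}$, and
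$$H(k,l)M(k,l)\le\Lambda n,\qquad\Lambda=2^{o(N)}.\tag{10}$$
For grid types, (10) holds because the cells still occupied originally contained equally many flags, up to a factor of two. By (9) it extends to all types in $[0,2N]^2$.

*Step 2: counting ordered pairs.* Fix $k+l\le N$ and put $t_*=N+3-k-l$. For integers $0\le t\le t_*$ and $r=2^{-t}$ define
$$I_t=\sum\varphi_r\big(z(g_i,g_j)/(uw)\big),$$
where the sum runs over pairs $i\le j$ in a common column of type $(k,l)$.

To bound $I_t$ from below, count triples $i\le o\le j$ in which $g_i,g_o$ share a cell of type $(k,l+t)$ and $g_o,g_j$ share a cell of type $(k+t,l)$. By (10), at most $n/4$ indices $o$ admit fewer than $M(k,l+t)/(4\Lambda)$ choices of $i$. The analogous statement holds for $j$. So there are at least $nM(k,l+t)M(k+t,l)/(32\Lambda^2)$ triples.

Each triple lies in one column of type $(k,l)$. By (7) and the identity
$$z(g_i,g_j)=z(g_i,g_o)+z(g_o,g_j)+(c_o-c_i)(a_j-a_o),$$
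it has $|z(g_i,g_j)|\le5ruw$, so the pair $(i,j)$ contributes $1/r$ to $I_t$. For a given pair, (7) and (8) confine $g_o$ to $O(1/r)$ cells of type $(k+t,l+t)$. Hence
$$I_t\ge2^{-o(N)}\,n\,\frac{M(k+t,l)M(k,l+t)}{M(k+t,l+t)}.\tag{11}$$

For the upper bound, note that only the pairs $i=j$ contribute to $I_{t_*}$, so $I_{t_*}=n2^{t_*}$. In each column use the coordinates
$$\big((a-a_0)/u,\ (b-c_0a)/(uw),\ (c-c_0)/w\big),$$
which divide $z$ by $uw$. By (8), a $2^{-s}$-square then contains $O(M(k+s,l))$ points and $O(M(k,l+s))$ line parameters. By Lemma 5.2 with unit weights, the matrix with entries $(\varphi_{2^{-s}}-\varphi_{2^{1-s}})(z(g_i,g_j)/(uw))$ in that column has operator norm $O(E_s)$, where
$$E_s=2^{3s/2}\big(M(k+s,l)M(k,l+s)\big)^{1/2}.$$

The entries with $i\le j$ of an $n'\times n'$ matrix sum to $O(n'\log(2n'))$ times its operator norm. To see this, bisect the index interval repeatedly: the strict upper triangle splits into $O(\log(2n'))$ families of blocks, each family having disjoint rows and disjoint columns. Consequently $|I_s-I_{s-1}|\lesssim nNE_s$. Telescoping and comparing with (11), we get
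$$\frac{M(k+t,l)M(k,l+t)}{M(k+t,l+t)}\le2^{o(N)}\max_{t\le s\le t_*}E_s.\tag{12}$$

*Step 3: passage to the limit.* By (9) and the Arzelà–Ascoli argument, along a subsequence the functions
$$N^{-1}\log_2M(\lfloor Nx\rfloor,\lfloor Ny\rfloor)+\tfrac32(x+y-1)$$
converge uniformly on $[0,2]^2$ to a Lipschitz function $\Psi$. We have $\Psi(0,0)\ge\varepsilon$, and $\Psi=0$ on the line $x+y=1$.

For $q=(x,y)$ in the triangle $x,y\ge0$, $x+y\le1$, put
$$\overline\Psi_q(t)=\tfrac12\big(\Psi(x+t,y)+\Psi(x,y+t)\big).$$
Inequality (12) becomes
$$2\overline\Psi_q(t)-\Psi(q+(t,t))\le\max_{t\le s\le1-x-y}\overline\Psi_q(s),\qquad0\le t\le1-x-y.\tag{13}$$

*Step 4: a maximum principle.* Put $\kappa=\varepsilon/2$, and let $q_0=(x_0,y_0)$ maximise $\Psi(x,y)+\kappa(x+y)$ on the triangle. The value at the origin exceeds the value on the line $x+y=1$, so $\tau=1-x_0-y_0>0$. Moreover
$$\Psi(q_0+(x,y))\le\Psi(q_0)-\kappa(x+y)\qquad(x,y\ge0,\ x+y\le\tau).\tag{14}$$

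Let $\eta>0$ be small. By the theorems of Rademacher and Fubini, there is $q_1\in q_0+(0,\eta)^2$ such that $\Psi$ is differentiable at $q_1+(t,t)$ for almost all $t\in[0,\tau/3]$. On this interval the Lipschitz function $G(t)=\Psi(q_1+(t,t))+\kappa t$ satisfies
$$G(0)\ge\Psi(q_0)-O(\eta),\qquad G(t)\le\Psi(q_0)-\kappa t.$$
Hence $G$ takes each value in $(G(0)-\eta,G(0))$ for the last time at some $t_1=O(\eta/\kappa)$, and stays below that value afterwards. Since $G$ maps null sets to null sets, the value can be chosen so that $\Psi$ is differentiable at $q=q_1+(t_1,t_1)$. For small $\eta$, this choice and (14) give
$$\Psi(q+(s,s))\le\Psi(q)-\kappa s\quad(0\le s\le\tau/4),\tag{15}$$
$$\overline\Psi_q(s)\le\Psi(q)-\kappa\tau/8\quad(\tau/4\le s\le1-x-y),\tag{16}$$
where $q=(x,y)$.

For small $t>0$ let $s$ attain the maximum in (13). By differentiability the left side of (13) is $\Psi(q)+o(t)$, so
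$$\overline\Psi_q(s)\ge\Psi(q)-o(t).$$
By (16), $s<\tau/4$. Now apply (13) with $s$ in place of $t$. Its right side is $\overline\Psi_q(s)$, so by (15)
$$\overline\Psi_q(s)\le\Psi(q+(s,s))\le\Psi(q)-\kappa t.$$
The last two displays contradict each other as $t\to0$. $\square$

## 6. EXAMPLES

The first example shows that the exponents in Theorems 4.2 and 5.1 cannot be improved.

**Example 6.1.** Let $2\le d\le p$. We construct a mixture of $d+1$ components for which $\mathrm D_h^*\lesssim h^{1-1/d}$. The components may be taken normal, or uniform on ellipsoids inside the unit ball. Since $\mathrm D_h^*\le1$, there is nothing to prove for $d=1$, and we may assume that $h$ is small.

Let $m_0,\dots,m_d$ be the vertices of a regular simplex with unit edges in $\mathbb R^d\times\{0\}$, centred at the origin. Take indices modulo $d+1$ and put $s_i=m_i-m_{i-1}$. These vectors sum to zero, and any $d$ of them are linearly independent. With $\lambda=h^{1/d}$ and the standard basis $(e_k)$, define
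$$T_iz=\sum_{k=1}^d\lambda^kz_k\,s_{i-k+1}+h\sum_{k>d}z_ke_k.$$
Let $\mathrm P$ be the equal mixture of the laws of $m_i+T_iZ$, where $Z$ is standard normal or uniform on the unit ball. In the plane this is a pinwheel of three needles of length $\sqrt h$ and width $h$, each pointing at the preceding one.

We use the notation of Section 4. All singular values of $T_i$ are $\gtrsim h$, so $\|y\|_i\asymp|T_i^{-1}y|$ and the volumes $V_i$ are comparable. Furthermore
$$\|s_{i+1}\|_i\gtrsim1/h,\qquad\|s_{i+1}\|_{i+1}\lesssim1/\lambda,\qquad\|y\|_{i+1}\lesssim\|y\|_i/\lambda.\tag{17}$$
The first bound follows from $s_{i+1}=-(s_i+\dots+s_{i-d+1})$, and the second from $T_{i+1}e_1=\lambda s_{i+1}$. For the third, note that $T_ie_k=\lambda^{-1}T_{i+1}e_{k+1}$ for $k<d$, while $|T_ie_k|=h$ for $k\ge d$.

Fix any $x\in\mathbb R^p$. Let $m_i$ be a nearest vertex, and put $j=i+1$ and $v=(x-m_j)/|x-m_j|$. Since $\mathbb B_+(x,-v)\supset\mathbb B_+(m_j,-v)$, Lemma 4.1 gives
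$$\mathrm P(\mathbb B_+(x,-v))\gtrsim\frac{h^{p-1}}{V_j\|v\|_j}\gtrsim h^{p-1}.\tag{18}$$

The ray from $x$ in direction $v$ stays at distance at least $1/2$ from $m_j$. It also stays at distance at least $1/10$ from each $m_k$ with $k\ne i,j$. Otherwise $x$ would be within $1/10$ of the edge $[m_j,m_k]$, and hence closer to one of its endpoints than to $m_i$.

Fix a small $\eta>0$. The event $|Z|>\eta/\lambda$ has probability $O(h^p)$. Off this event each component lies within $O(\eta)$ of its vertex. Then only component $i$ can meet $\mathbb B_+(x,v)$, and it can do so only if
$$R:=\min_tN_i(x+tv)\le\eta/\lambda+2.$$
If this inequality fails, (18) gives $\mathrm D_h(x)\lesssim h$.

If it holds, let $y$ be the point of the line with $N_i(y)=R$. The vector $y-m_j=(y-m_i)-s_{i+1}$ is parallel to $v$ and has length comparable to one. By (17), $\|v\|_i\gtrsim1/h$ and $\|v\|_j\lesssim R/\lambda$. Lemma 4.1(a) and (18) now yield
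$$\mathrm D_h(x)\lesssim h+\frac{\|v\|_j}{R\|v\|_i}\lesssim\frac h\lambda=h^{1-1/d}.\qquad\square$$

It is natural to ask whether the exponent $1-1/p$ is valid for all distributions on the unit ball when $p\ge3$. We do not settle this. The second construction indicates the difficulty.

A *Kakeya set* is a compact subset of $\mathbb R^n$ containing a unit segment in every direction. The Kakeya conjecture for Minkowski dimension says that its lower Minkowski dimension is $n$. This is known for $n\le3$ [19], and a proof for $n=4$ has been announced [14]. To my knowledge it is open in higher dimensions.

**Theorem 6.2.** Suppose that this conjecture fails in some dimension. Then for every sufficiently large $p$ there are arbitrarily small $h$ and absolutely continuous distributions $\mathrm P$ on the unit ball of $\mathbb R^p$ with
$$\mathrm D_h^*(\mathrm P)\lesssim h\log^7(1/h).$$
Consequently, if for infinitely many $p$ the bound in Theorem 3.3 can be replaced by $c_ph^{1-\varepsilon_p}$ with $c_p,\varepsilon_p>0$, then the conjecture holds in all dimensions.

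*Proof.* Take a product of sufficiently many copies of a counterexample with a cube. For every large $p$ this gives a compact $E\subset\mathbb R^p$, of lower Minkowski dimension less than $p-2$, that contains a translate of every segment of length at most one. Fix a unit vector $e$ and a small $\eta>0$. The constants in $\lesssim$ may depend on $E$ and $\eta$.

We first pass to a set of Nikodym type; compare [18]. The set
$$N=\{s(e+\eta y)-e:\ y\in E,\ 1\le s\le1+\eta/3\}$$
lies within $O(\eta)$ of the origin and has lower Minkowski dimension less than $p-1$. For $1\le|x|\le2$ there is a vector $u(x)$ with $u(x)+(x+e)/s\in e+\eta E$ for all $s\in[1,1+\eta/3]$. By compactness, $u$ can be chosen Borel. Then $u(x)=-x+O(\eta)$ and $x+su(x)\in N$ for these $s$. So the line $x+\mathbb Ru(x)$ meets $N$ in length $\gtrsim1$.

Next we use a covering argument of Katz and Tao [9]. At a suitable fine scale, $N$ has a cover by dyadic cubes with $\sum(\text{side})^{p-1}$ as small as we please. Minimise this sum over covers by dyadic cubes of that scale or larger. Let $N_j$ be the union of the chosen cubes of side $2^{-j}$; only large $j$ occur. By minimality, a dyadic cube of side $\rho\ge2^{-j}$ contains at most $(2^j\rho)^{p-1}$ cubes of $N_j$.

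Since $\sum j^{-2}<\infty$, there are a large $j$ and a set $G\subset\{1\le|x|\le2\}$ of volume $\gtrsim j^{-2}$ whose lines meet $N_j$ in length $\gtrsim j^{-2}$. Put $\delta=2^{-j}$ and $h=20\sqrt p\,\delta$.

Let $m_0,m_1,m_2$ be the vertices of a unit equilateral triangle centred at the origin. Let $C_i$ be the union of the images of $N_j$ under $j^4$ random maps
$$g(y)=m_i+\tau+\sigma Oy.$$
Here $\tau$ is uniform on the ball of radius $\eta$, $\sigma$ is uniform on $[1/10,10]$, $O$ is a Haar orthogonal matrix, and all choices are independent. For $\rho\ge\delta$, the volume of $C_i$ in any ball of radius $\rho$ is $\lesssim j^4(\rho/\delta)^{p-1}\delta^p$.

Fix $x$ with $|x|\le3$, let $m_i$ be a nearest vertex, and condition on $C_i$. Consider one of the maps $g$ at $m_{i+1}$, and put $y=g^{-1}(x)$. Since $1/2\le|x-m_{i+1}|\le4$, the density of $y$ is bounded below on $\{1\le|y|\le2\}$. Because of $\tau$, the joint density of $(y,O)$ is bounded above. Hence $y\in G$ with probability $\gtrsim j^{-2}$. Conditionally on this event, the direction of the line $\ell=x+\mathbb R\,Ou(y)$ has bounded density.

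A point at distance $\rho$ from $x$ then lies within $2h$ of $\ell$ with conditional probability $\lesssim(h/\rho)^{p-1}$. Summing over $O(j)$ dyadic distances, we find that the expected volume of $C_i$ within $2h$ of $\ell$ is $\lesssim j^5\delta^p$. Call $g$ *good for $x$* if $y\in G$ and this volume is at most twice that bound. By Markov's inequality, $g$ is good with probability $\gtrsim j^{-2}$.

The probability that none of the $j^4$ maps is good is therefore at most $e^{-cj^2}$. A $\delta$-net of the ball $|x|\le3$ has $e^{O(j)}$ points, so some realisation has a good map for every net point. For this realisation let $\mathrm P$ be uniform on $C_0\cup C_1\cup C_2$.

Given $x'$ with $|x'|\le3$, take a net point $x$ within $\delta$ and a good line $\ell$ for it. Let $v$ be the direction of $\ell$ pointing from $C_{i+1}$ towards $x$. The half-band $\mathbb B_+(x',-v)$ contains all cubes of $g(N_j)$ met by $\ell$, and their volume is $\gtrsim j^{-2}\delta^{p-1}$. As in Example 6.1, for small $\eta$ the half-band $\mathbb B_+(x',v)$ misses $C_{i+1}$ and $C_{i+2}$. It meets $C_i$ in volume $\lesssim j^5\delta^p$. Hence $\mathrm D_h(x')\lesssim j^7\delta$.

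Finally, if $|x'|>3$, a half-band aimed at a point of the support has positive probability, while the opposite one misses the unit ball. So $\mathrm D_h(x')=0$. $\square$

To summarise, with $h$ measured relative to the scale of the distribution:

- One or two regular components always leave a point whose depth is bounded below independently of $h$. This covers the four distributions simulated in [8].
- For a fixed number $K\ge2$ of regular components, the worst maximal depth has exact order $h^{1-1/\min(K-1,p)}$, attained by normal mixtures.
- For arbitrary distributions on the unit disc, the worst maximal depth lies between $c_\varepsilon h^{1/2+\varepsilon}$ and $Ch^{1/2}$.
- For arbitrary distributions on the unit ball with $p\ge3$, it lies between $ch$ and $Ch^{1-1/p}$. The exact exponent in this case remains open.
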